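# A WORST–CASE COMPLEXITY ANALYSIS FOR WELL–CONDITIONED INTERIOR–POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generic primal–dual algorithm for linear programming, with a fixed centering parameter and a fixed ∞–norm neighbourhood, while its diagonal scaling matrix has condition number at most $K$. Let $K$ be a large constant, let the number $n$ of variables grow, and leave the number of equations unrestricted. We prove that the worst–case number of such consecutive iterations before the duality gap is halved is $n^{1-\Theta((\ln K)^2/K)}$. We also consider Tunçel's pseudo–polynomial bound for halving the gap, which is quadratic in the largest subdeterminant $\Delta$. Its exponent two cannot be lowered, even with bounded condition number and only $O(\log\Delta)$ equations.

**Keywords:** Linear programming, primal–dual, interior–point methods, condition number, lower bounds.

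## 1 Introduction

We want to know how much a well–conditioned scaling matrix can speed up an interior–point method. Tunçel [11] showed that it guarantees long steps when the constraint matrix has few rows and small subdeterminants. Our main result measures what it guarantees by itself: the classical $O(n)$ bound for halving the duality gap improves by a power of $n$, and we find the exponent of that power up to a constant factor.

The primal and dual problems are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We write $X:=\mathrm{diag}(x)$, $S:=\mathrm{diag}(s)$ and $\mu:=x^Ts/n$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. The scaling matrix is $D:=X^{1/2}S^{-1/2}$, and $\kappa(D)$ is the ratio of its largest diagonal entry to its smallest.

Fix $\beta\in(0,1)$ and $\gamma\in[0,1)$. The neighbourhood $\mathcal N(\beta)$ consists of the feasible pairs $(x,s)>0$ with

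$$\beta\mu\le x_js_j\le(2-\beta)\mu\quad\text{for all }j.$$

The search direction solves

$$A\,dx=0,\qquad ds\in\mathrm{range}(A^T),\qquad S\,dx+X\,ds=\gamma\mu\mathbf 1-Xs.$$

A *run* is a sequence of pairs $(x^k,s^k)\in\mathcal N(\beta)$, each obtained from the previous one by a step of some size in $(0,1]$ along this direction. The step taken from $(x^k,s^k)$ has size $\alpha_k$. The *generic algorithm* (see Kojima, Mizuno and Yoshise [6], and Mizuno, Todd and Ye [7]) has $\gamma>0$ and always takes the largest such step.

Let $\rho_\infty$ be the ∞–norm distance from $\{v\in\mathrm{range}(A^T):\|v\|_\infty=1\}$ to the union of the null spaces of all positive column scalings of $A$. For integral $A$, let $\Delta$ be the largest absolute value of a subdeterminant. Tunçel [11] proved that $1/\rho_\infty\le m\Delta$. His step size estimate, together with the classical one, shows that while $\kappa(D)\le K$ the generic algorithm halves the gap within

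$$O\big(\min\{n,\ K^2/\rho_\infty^2,\ K^2m^2\Delta^2\}\big)\tag{1}$$

iterations.

Define $I(n,K)$ as the largest $N$ such that, on some problem with $n$ variables and from some point of $\mathcal N(\beta)$, the generic algorithm has

$$\mu_N\ge\mu_0/2\qquad\text{and}\qquad\kappa(D_k)\le K\quad(0\le k\le N).$$

We prove that, for every sufficiently large $K$ and all $n\ge n_0(K)$,

$$n^{1-C_1(\ln K)^2/K}\ \le\ I(n,K)\ \le\ C_2\,n^{1-(\ln K)^2/(C_2K)},\tag{2}$$

where $C_1,C_2$ depend only on $\beta$ and $\gamma$. We also prove that the exponents of $1/\rho_\infty$ and $\Delta$ in (1) cannot be lowered, even if $K^2$ is replaced by any function of $K$ and $m^2$ by any polynomial in $m$. Both lower bounds hold for all step size rules that stay in $\mathcal N(\beta)$.

Several lower bounds are known. Todd and Ye [10] showed that long–step primal–dual methods may need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [3] bent the central path using redundant constraints. Mut and Terlaky [8] used that technique to obtain $n^{1/2-\epsilon}$ iterations per constant reduction for a predictor–corrector method. Allamigeon, Benchimol, Gaubert and Joswig [1] ruled out strongly polynomial bounds for log–barrier methods. For upper bounds that depend on $A$ or on the shape of the path, and that use other search directions, see Vavasis and Ye [12] and Allamigeon, Dadush, Loho, Natura and Végh [2]. These results do not describe the dependence on $\kappa(D)$, and we know of no earlier version of either inequality in (2).

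Section two collects estimates for the second–order terms. Sections three and four prove the lower and upper bounds in (2). Section five treats $\rho_\infty$ and $\Delta$, and section six concludes.

## 2 Second–Order Terms

The letter $C$ denotes a positive constant depending only on $\beta$ and $\gamma$, whose value may change from line to line. Put $(x(\alpha),s(\alpha)):=(x,s)+\alpha(dx,ds)$. The first lemma is standard (see [7], or Lemmas 3.1 and 3.2 of [11]).

**Lemma 2.1.** *Let $(x,s)\in\mathcal N(\beta)$.*

(a) *$x_j(\alpha)s_j(\alpha)=(1-\alpha)x_js_j+\alpha\gamma\mu+\alpha^2dx_jds_j$, and $\mu(\alpha)=[1-\alpha(1-\gamma)]\mu$.*

(b) *If $\gamma>0$ and $0\le\alpha\le\min\{1,(1-\beta)\gamma\mu/\max_j|dx_jds_j|\}$, then $(x(\alpha),s(\alpha))\in\mathcal N(\beta)$.*

Define

$$p_j:=dx_j/x_j,\qquad q_j:=ds_j/s_j,\qquad \lambda_j:=1+|p_j|+|q_j|.$$

**Lemma 2.2.** *Consider a run of $N$ steps with $\mu_0=1$ and $\mu_N\ge1/2$.*

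(a) *$\sum_k\alpha_k<1/(1-\gamma)$.*

(b) *At every iterate, $\sum_j\lambda_j^2\le Cn$, $\;|dx_jds_j|\le2\lambda_j^2$, and $-dx_jds_j\ge\lambda_j^2/C-C$.*

(c) *Step $k$ changes $\ln x_j$ and $\ln s_j$ by at most $C\min\{1,\alpha_k\lambda_j^k\}$.*

(d) *For every $j$, $\sum_k(\alpha_k\lambda_j^k)^2\le C$.*

**Proof:** Part (a) follows from Lemma 2.1(a). We have $\beta/2\le x_js_j\le2$ and $|p_j+q_j|\le1/\beta$. So (b) follows from $-2p_jq_j=p_j^2+q_j^2-(p_j+q_j)^2$ and $dx^Tds=0$.

The positive numbers $1+\alpha_kp_j$ and $1+\alpha_kq_j$ have product at least $\beta/4$ and sum at most $2+1/\beta$. Both therefore lie in $[1/C,C]$, which gives (c).

By (b), step $k$ increases $x_js_j$ by at most $C\alpha_k-(\alpha_k\lambda_j^k)^2/C$. Summing over $k$ gives (d). □

**Lemma 2.3.** *The segment joining consecutive iterates of a run lies in $\mathcal N(\beta)$.*

**Proof:** Consider $x_j(\alpha)s_j(\alpha)-\beta\mu(\alpha)$ and $(2-\beta)\mu(\alpha)-x_j(\alpha)s_j(\alpha)$. Each is a multiple of $\alpha^2$ plus an affine function that is nonnegative on $[0,1]$. So each is either nonnegative on $[0,1]$ or concave. Each is also nonnegative at both ends of the step. □

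## 3 Lower Bound on Iteration Complexity

We construct a path first and a linear program afterwards. Suppose that $x_j(\tau)=e^{-\tau/2+u_j(\tau)}$ and $s_j(\tau)=e^{-\tau/2-u_j(\tau)}$. All primal displacements are orthogonal to all dual displacements if

$$\sum_{j=1}^ne^{u_j(\tau)-u_j(\sigma)}=n\cosh\frac{\tau-\sigma}2.\tag{3}$$

We will solve (3) approximately with bounded functions $u_j$, some of which oscillate at a frequency close to $\sqrt n$. To do so we add periodic functions whose contributions to (3) cancel frequency by frequency.

### 3.1 Periodic Profiles

A *profile* is a smooth, even, $2\pi$–periodic function $U$. Write $e^{\pm U(z)}=\sum_{k\ge0}f_k^\pm\cos kz$ and $P_k:=f_k^+f_k^-/2$ for $k\ge1$. With $\langle\cdot\rangle$ denoting the mean over $z$, we have

$$G_U(h):=\langle e^{U(z+h)-U(z)}\rangle-1=\sum_{k\ge1}P_k(\cos kh-1).$$

**Lemma 3.1.**

(a) *For $0\le r\le3/5$, the profile $-\ln(1+r\cos z)$ has $P_k=0$ for $k\ge2$. Its coefficient $P_1=1-(1-r^2)^{-1/2}$ ranges over $[-1/4,0]$.*

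(b) *There is a profile with $P_1<0$, $P_2\ge|P_1|/6$, and $P_k\ge0$ for all $k\ge2$.*

(c) *There is an absolute constant $C_3$ such that the following holds for large $a$, with $\delta:=C_3a^2e^{-a}$. Some profile with values in $[-1,a+1]$ has only finitely many nonzero $P_k$ and satisfies*

$$\sum_kk^\theta P_k>0\qquad\text{for all }\theta\in[2+\delta,3].$$

**Proof:** (a) Here $f_0^-=1$, $f_0^+=(1-r^2)^{-1/2}$, and $f_k^-=0$ for $k\ge2$. Also $f_0^+f_0^-+P_1=1$.

(b) Let $e^{\pm U}=\sqrt{1+R^2\cos^2z}\pm R\cos z$. The square root has only even harmonics, so $P_1=-R^2/2$ and $P_k=(f_k^+)^2/2$ for $k\ge2$. As $R\to\infty$, $f_2^+/R$ tends to $4/(3\pi)$, the corresponding coefficient of $|\cos z|$. Since $16/(9\pi^2)>1/6$, a large absolute constant $R$ will do.

(c) Fix a profile $B$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ on $[\pi-1,\pi+1]$. Let $U:=aB$ and $G:=G_U$. For $2<\theta\le3$, termwise integration gives

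$$\int_0^\infty\frac{G(h)-G''(0)h^2/2}{h^{1+\theta}}\,dh=\Big(\int_0^\infty\frac{\cos h-1+h^2/2}{h^{1+\theta}}\,dh\Big)\sum_kk^\theta P_k.\tag{4}$$

The factor in parentheses is positive.

Since $G$ is even, $G(h)=\langle\cosh(U(z+h)-U(z))\rangle-1$. Using $\cosh v-1\ge v^2/2$, we get

$$G(h)-\tfrac12G''(0)h^2\ \ge\ \tfrac{a^2}2\big\langle(B(z+h)-B(z))^2-h^2B'(z)^2\big\rangle\ \ge\ -Ca^2\min\{h^2,h^4\}.$$

For $|h-\pi|\le1/2$, the points $|z|\le1/2$ show that $G(h)\ge(\cosh a-1)/(2\pi)$. Thus the left side of (4) is at least

$$e^a/C-Ca^2/(\theta-2),$$

with absolute constants. This is positive for $\theta\ge2+\delta$ if $C_3$ is large.

Finally, replace $e^{-U}$ by a long partial sum of its Fourier series. These sums converge with all derivatives, so positivity on $[2+\delta,3]$ is preserved. □

### 3.2 Construction of the Path

Fix $a$ so large that $\delta\le1/20$. For the rest of Section 3, asymptotic notation refers to $n\to\infty$, and implied constants may depend on $a,\beta,\gamma$.

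Let $\omega$ be the largest multiple of $4$ with $\omega^{2/\delta+18}\le n$. Let $g$ be the power of two in $[\omega^{1/\delta-1},2\omega^{1/\delta-1})$. Then

$$n=\Theta(g^2\omega^{20}).$$

**Lemma 3.2.** *For large $n$ there are smooth functions $u_1,\dots,u_n$ on $[0,\omega^{-3}]$ such that:*

(a) *$-C_4\le u_j\le a+C_4$ for an absolute constant $C_4$, $\;|\dot u_j|=O(\sqrt n)$, and $|\ddot u_j|=O(n)$;*

(b) *$u_3=u_1$, $\;u_4=u_2$, and $\dot u_1^2+\dot u_2^2=\Theta(g^2)$ everywhere;*

(c) *equation (3) holds with error $O(n^{-11})$, uniformly in $\tau$ and $\sigma$.*

**Proof:** A *bundle* with profile $U$, frequency $\nu$ and weight $W$ consists of $\lceil W/\omega\rceil$ copies of each of the functions

$$\tau\mapsto U(\nu\tau+2\pi l/\omega),\qquad0\le l<\omega.$$

Its size is $W^*:=\omega\lceil W/\omega\rceil$. Its *type* is (a), (b) or (c), according to the part of Lemma 3.1 that supplies $U$.

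Call an error negligible if it is smaller than every fixed power of $1/n$. Averaging a smooth periodic function over $\omega$ equally spaced points gives its mean with negligible error, uniformly for the functions that arise here. Hence, with $h:=\tau-\sigma$, a bundle contributes

$$W^*\sum_kP_k(\cos k\nu h-1)\tag{5}$$

to $\sum_j(e^{u_j(\tau)-u_j(\sigma)}-1)$, up to a negligible error.

*Step 1: frequencies and weights.* Choose $k_0\ge2$ so that the profile of type (c) has $P_k=0$ for $k>k_0$. Let $\Gamma$ be the multiplicative group generated by the primes up to $k_0$. For $\nu\in\Gamma$, let $\mathrm{ht}(\nu)$ be the sum of the absolute values of its prime exponents. Define

$$\phi(\nu):=\frac{\ln\nu}{\ln\omega}-\frac1\delta+\frac{\mathrm{ht}(\nu)}{(\ln\omega)^2},\qquad\mathcal T:=\{\nu\in\Gamma:\nu\ge\omega,\ \phi(\nu)\le4\}.$$

The set $\mathcal T$ has $(\ln\omega)^{O(1)}$ elements, each at most $\omega^{1/\delta+4}$. Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\chi'(z)=(1-\delta)\min\{z,1\}$ for $z\ge0$. Put

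$$W(\nu):=n\nu^{-2-\delta}\omega^{-\chi(\phi(\nu))},\qquad V(\nu):=W(\nu)\,\omega^{(\phi(\nu)-2)/4}.$$

For $k\le k_0$ we have $\phi(\nu)-\phi(\nu/k)=(\ln k+o(1))/\ln\omega$, uniformly in $\nu$. Therefore

$$\frac{W(\nu/k)}{W(\nu)}=k^{\theta(\nu)}+o(1),\qquad\theta(\nu):=2+\delta+\chi'(\phi(\nu))\in[2+\delta,3].\tag{6}$$

If $\phi(\nu)\ge1$, we also have $V(\nu/2)/V(\nu)=2^{11/4}+o(1)>6.7$.

At each $\nu\in\mathcal T$, place a bundle of type (c) and weight $W(\nu)$ if $\phi(\nu)\le3$. Place a bundle of type (b) and weight $V(\nu)$ if $\phi(\nu)\ge1$. All these weights lie in $[\omega^3,n\omega^{-2-\delta}]$. In particular, each size is $1+o(1)$ times the weight.

Discard the negligible terms with $k>\omega$ in (5), and write the total contribution as $\sum_\nu E_\nu(\cos\nu h-1)$. At most $\omega|\mathcal T|$ frequencies occur, all below $\sqrt n$. Negative terms occur only at frequencies in $\mathcal T$, so $E_\nu\ge0$ outside $\mathcal T$. On $\mathcal T_0:=\{\nu\in\mathcal T:\nu<k_0\omega\}$ we have $E_\nu\ge-O(n\omega^{-2-\delta})$. We claim that

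$$E_\nu\ge\Omega(W(\nu))\qquad\text{for }\nu\in\mathcal T\setminus\mathcal T_0.\tag{7}$$

The contribution of type (c) to $E_\nu$ is always $O(W(\nu))$ in absolute value. If $\phi(\nu)\le3$, every $\nu/k$ with $k\le k_0$ carries a bundle of that type. The contribution is then positive and $\Omega(W(\nu))$, by (6) and Lemma 3.1(c).

For type (b) there are three cases.

- If $\phi(\nu)<1$, the contribution is nonnegative.
- If $1\le\phi(\nu)\le3/2$, it is at least $-O(V(\nu))=-o(W(\nu))$.
- If $\phi(\nu)>3/2$, then $\nu/2$ carries a bundle of type (b). The contribution is at least $(6.7/6-1-o(1))|P_1|V(\nu)$.

Since $W(\nu)=o(V(\nu))$ when $\phi(\nu)>3$, this proves (7).

*Step 2: the right side of (3).* Fix an integer $M$, independent of $n$, with $\omega^{-2M}\le n^{-12}$. Let $\nu_0$ be the power of two in $[\omega^2,2\omega^2)$. The set $\mathcal T_0$ contains a power of two, so we may define

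$$\zeta:=\Big(4\sum_{\nu\in\mathcal T_0}\nu^2\Big)^{-1}=\omega^{-2-o(1)}.$$

Set $H_\nu:=-\zeta$ on $\mathcal T_0$. Choose $H_\nu$ at $\nu=2^i\nu_0$, $1\le i\le M$, and set it to zero elsewhere, so that

$$\sum_\nu H_\nu\nu^{2l}=(-1/4)^l,\qquad1\le l\le M.$$

After division of equation $l$ by $\nu_0^{2l}$, this is a system with the fixed nonsingular matrix $(4^{il})$. Its right side is zero for $l=1$ and $O(\omega^{-2l-2})$ for $l\ge2$. So the $M$ unknowns are $O(\omega^{-6})$. By Taylor's theorem,

$$\sum_\nu H_\nu(\cos\nu h-1)=\cosh(h/2)-1+O(n^{-12})\qquad(|h|\le\omega^{-3}).\tag{8}$$

The frequencies $2^i\nu_0$ lie in $\mathcal T\setminus\mathcal T_0$ and have $\phi<0$. At these frequencies, (7) gives $E_\nu\ge\Omega(n\omega^{-4-2\delta})$. On $\mathcal T_0$, the term $n\zeta$ dominates the negative part of $E_\nu$. Hence

$$F_\nu:=E_\nu-nH_\nu\ge0\qquad\text{for all }\nu.$$

Also $g\in\mathcal T\setminus\mathcal T_0$, $\phi(g)<0$ and $H_g=0$, so $F_g=\Omega(\omega^3)$.

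*Step 3: removing the surplus.* Whenever $F_\nu>0$, add a bundle of type (a), frequency $\nu$ and weight $4F_\nu$. Choose its parameter $r$ so that $W^*P_1=-F_\nu$. Altogether we have used $O(n\omega^{-2}+\omega^3)$ functions, which is fewer than $n$. Add zero functions to reach $n$.

Up to a negligible error, the total contribution is now $n\sum_\nu H_\nu(\cos\nu h-1)$. So (8) proves (c). Part (a) holds because all frequencies are below $\sqrt n$.

The bundle of type (a) at frequency $g$ has $r=3/5-o(1)$ and contains at least two copies of each of its functions. Taking $l=0$ for $u_1,u_3$ and $l=\omega/4$ for $u_2,u_4$ gives (b). □

### 3.3 The Linear Program and Its Runs

Let $\bar w:=(\beta,\beta,2-\beta,2-\beta,1,\dots,1)^T$, and define

$$\bar x_j(\tau):=\bar w_je^{-\tau/2+u_j(\tau)},\qquad\bar s_j(\tau):=e^{-\tau/2-u_j(\tau)}.$$

**Lemma 3.3.** *There is a linear program with a strictly feasible curve $(\tilde x(\tau),\tilde s(\tau))$, $0\le\tau\le\omega^{-3}$, that starts at $(\bar x(0),\bar s(0))$. The difference $(\tilde x-\bar x,\tilde s-\bar s)$ and its derivative have norm $O(1/n)$. Moreover, $\|\dot u\|=O(\sqrt n)$.*

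**Proof:** By Lemma 3.2(b) and (c), $\bar x(\tau)^T\bar s(\sigma)=\frac n2(e^{-\tau}+e^{-\sigma})+O(n^{-11})$. Hence

$$(\bar x(\tau)-\bar x(0))^T(\bar s(\sigma)-\bar s(0))=O(n^{-11}).\tag{9}$$

Let $\mathcal B$ be the convex hull of the vectors $\pm(\bar s(\sigma)-\bar s(0))$. By John's theorem [5], applied in the span of $\mathcal B$, there is an ellipsoid $\mathcal E$ centred at $0$ with $\mathcal E\subseteq\mathcal B\subseteq\sqrt n\,\mathcal E$. Let $\mathcal V$ be the span of its semi–axes of length at least $n^{-11/2}$.

Every point of $\mathcal B$ is within $n^{-5}$ of $\mathcal V$. Also, $\mathcal B$ contains the ball of radius $n^{-11/2}$ in $\mathcal V$. By (9), $\bar x(\tau)-\bar x(0)$ is therefore within $O(n^{-11/2})$ of $\mathcal V^\perp$.

Let the rows of $A$ be a basis of $\mathcal V$, and put $b:=A\bar x(0)$ and $c:=\bar s(0)$. Define $\tilde x$ and $\tilde s$ by projecting the displacements of $\bar x$ and $\bar s$ onto $\mathcal V^\perp$ and $\mathcal V$, respectively. The resulting errors have norm $O(n^{-5})$, so positivity is preserved. Their second derivatives have norm $O(n^{3/2})$. Taylor's formula with increment $\pm n^{-3}$ then bounds their first derivatives by $O(n^{-3/2})$.

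Finally, $\dot{\tilde x}^T\dot{\tilde s}=0$, while $\dot{\bar x}$ and $\dot{\bar s}$ have norm $O(n)$. Thus

$$e^{-\tau}\sum_j\bar w_j(1/4-\dot u_j^2)=\dot{\bar x}^T\dot{\bar s}=O(1),$$

which gives the last claim. □

**Theorem 3.1.** *Fix $\beta\in(0,1)$ and $\gamma\in[0,1)$. There are constants $C_1,K_0$ such that, for $K\ge K_0$ and $n\ge n_0(K)$, some linear program with $n$ variables has a point of $\mathcal N(\beta)$ from which every run satisfies*

$$\mu_k\ge\mu_0/2\quad\text{and}\quad\kappa(D_k)\le K\qquad\text{for all }k\le n^{1-C_1(\ln K)^2/K}.$$

**Proof:** Define $a$ by $K=2\sqrt{2/\beta}\,e^{a+2C_4}$, so that $\delta\le C(\ln K)^2/K$. Use the problem of Lemma 3.3 and start at $(\bar x(0),\bar s(0))$. This point lies in $\mathcal N(\beta)$ and has $\mu_0=1$.

Put $w^k:=X_ks^k/\mu_k$ and $N:=\lceil g^2\omega^{-32}\rceil$. Since $N=\Theta(n\omega^{-52})$, we have $N\ge n^{1-26\delta}$ for large $n$. We show by induction, with constants independent of $k$, that

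$$-\ln\mu_k\le\omega^{-3},\qquad\|w^k-\bar w\|\le\omega^{-11}\qquad(0\le k\le N).\tag{10}$$

We first draw two consequences of (10) at an iterate $(x,s)$, evaluating all curves at $\tau=-\ln\mu$.

*The iterate is close to the curve.* Write $x_j=\tilde x_j\varrho_je^{v_j}$ and $s_j=\tilde s_j\varrho_je^{-v_j}$ with $\varrho_j>0$. By (10), $\|\varrho-\mathbf 1\|=O(\omega^{-11})$. The identity $(x-\tilde x)^T(s-\tilde s)=0$ reads

$$2\sum_j\tilde x_j\tilde s_j\varrho_j(\cosh v_j-1)=\sum_j\tilde x_j\tilde s_j(\varrho_j-1)^2.$$

So $\|v\|=O(\omega^{-11})$, and all ratios $x_j/\bar x_j$ and $s_j/\bar s_j$ are $1+O(\omega^{-11})$. The entries of $D$ are thus $(1+o(1))\sqrt{\bar w_j}\,e^{u_j}$, which gives $\kappa(D)\le K$.

*The direction is close to the tangent.* The vectors $\xi:=dx-(1-\gamma)\dot{\tilde x}$ and $\xi':=ds-(1-\gamma)\dot{\tilde s}$ are orthogonal. Since $\bar S\dot{\bar x}+\bar X\dot{\bar s}=-\mu\bar w$ and $\|\dot u\|=O(\sqrt n)$,

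$$\|S\xi+X\xi'\|\le\mu\|\gamma\mathbf 1-w+(1-\gamma)\bar w\|+O(\omega^{-11}\sqrt n)=O(g/\omega).$$

Orthogonality gives $\|D^{-1}\xi\|^2+\|D\xi'\|^2=\|(XS)^{-1/2}(S\xi+X\xi')\|^2$, so $\|\xi'\|=O(g/\omega)$. Hence $q_j=-(1-\gamma)\dot u_j+o(g)$ for $j=1,2$. By Lemmas 3.2(b) and 2.2(b),

$$dx_1ds_1+dx_2ds_2\le-\Omega(g^2).\tag{11}$$

Now (10) holds at iterate $0$. Suppose it holds at iterates $0,\dots,k$, where $k<N$. Let $\Sigma_1:=\sum_{i\le k}\alpha_i$ and $\Sigma_2:=\sum_{i\le k}\alpha_i^2$.

The quantity $x_1s_1+x_2s_2-2\beta\mu$ starts at zero and stays nonnegative. By Lemma 2.1(a) and (11), step $i$ increases it by at most $2\alpha_i-\Omega(g^2)\alpha_i^2$. Therefore $\Sigma_2=O(\Sigma_1/g^2)$. Combining this with $\Sigma_1^2\le N\Sigma_2$ gives

$$\Sigma_1=O(\omega^{-32}),\qquad\Sigma_2=O(g^{-2}\omega^{-32}).$$

In particular, $\mu_{k+1}=1-O(\omega^{-32})$.

Step $i$ multiplies $Xs-\mu\mathbf 1$ by $1-\alpha_i$ and adds a vector of norm $O(n\alpha_i^2)$, by Lemmas 2.1(a) and 2.2(b). Initially this vector is $\bar w-\mathbf 1$, of norm at most $2$. So

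$$\|w^{k+1}-\bar w\|=O(\Sigma_1+n\Sigma_2)=O(\omega^{-12}).$$

This proves (10) at iterate $k+1$ for large $n$. □

## 4 A Matching Upper Bound

The argument adapts the self–improvement idea of Gehring [4]. Orthogonality controls the rapidly moving coordinates on each time scale, and a weighted sum over the scales gains a power of $n$.

Let $\gamma>0$, $K\ge3$ and $L:=\ln K$. We will often use $L^4\le CK$. Consider $N$ iterations as in the definition of $I(n,K)$, and rescale $x$ and $b$ so that $\mu_0=1$. All constants in this section are independent of $K$.

Call the times $\tau_k:=\sum_{i<k}\alpha_i$, $0\le k\le N$, *nodes*, and put $\ell_i:=3^{-i}/(1-\gamma)$. Regard $dx$, $ds$, $\lambda_j$ and

$$f:=\ln\min_js_j$$

as step functions of time, taking their values at iterate $k$ on $[\tau_k,\tau_{k+1})$. On $[\tau_N,\ell_0)$, let $\lambda_j=0$ and let $f$ keep its value at iterate $N$.

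Divide $[0,\ell_0)$ into $3^i$ half–open *cells of level $i$*, each of length $\ell_i$. A cell $R$ has left, middle and right thirds $R_1,R_2,R_3$. Call $R$ *good* if both $R_1$ and $R_3$ contain a node and the means of $f$ on them differ by at most $1$.

Let $\Psi(z):=\min\{z^4,z\}$, and let $[\![\,\cdot\,]\!]$ denote an indicator.

**Lemma 4.1.** *If $R$ is a good cell of length $\ell$, then*

$$\sum_j\int_{R_2}\lambda_j^2\,[\![\lambda_j\ell>1]\!]\ \le\ CK\ell^{-2}\sum_j\int_R\Psi(\lambda_j\ell/L).$$

**Proof:** By Lemma 2.2(c), the jumps of $f$ are at most $C$. So each of $R_1$ and $R_3$ contains a node at which $f$ is within $C$ of its mean on that third. Let $(x',s')$ and $(x'',s'')$ be the iterates at these two nodes. Let $Y$ be the interval between them, and let $h$ be its length. Then $R_2\subseteq Y\subseteq R$ and $\ell/3\le h\le\ell$. Since $\max_js_j\le CK\min_js_j$ at every iterate,

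$$|\ln(s_j''/s_j')|\le L+C.\tag{12}$$

Define

$$\Phi_j:=-\int_Ydx_jds_j+\frac{(x_j''-x_j')(s_j''-s_j')}h,$$

$$F_j:=\int_Y\lambda_j^2[\![\lambda_j\ell>1]\!],\qquad B_j:=K\ell^{-2}\int_R\Psi(\lambda_j\ell/L).$$

Orthogonality gives $\sum_j\Phi_j=0$. It therefore suffices to prove

$$\Phi_j\ge F_j/C-CB_j.\tag{13}$$

Drop the index $j$, and put $v:=\int_Y\lambda\ge h$. The convex function equal to $z^4$ on $[0,1]$ and to $4z-3$ afterwards lies between $\Psi$ and $4\Psi$. So Jensen's inequality gives

$$K\Psi(v/L)/h\le12B.\tag{14}$$

*Case 1: $v\le v_0$, where $v_0$ is a sufficiently small constant.* Over the iterates in $Y$, the quantities $x,s,\mu$ vary by factors $1+O(v)$. Recall that $p+q=\gamma\mu/(xs)-1$. It follows that $dx/x'+ds/s'$ differs from a constant by $O(v\lambda)$.

Let $P$ and $Q$ be $dx/x'$ and $ds/s'$ minus their means on $Y$. Then

$$\Phi=\frac{x's'}2\int_Y\big(P^2+Q^2-(P+Q)^2\big),\qquad\int_Y(P+Q)^2\le Cv^2\int_Y\lambda^2.$$

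Where $\lambda\ell>1$ we have $1\le v/h\le3v\lambda$, and so

$$|P|+|Q|\ge(\lambda-1)/2-2v/h\ge\lambda/4.$$

For small $v_0$, these estimates give $\Phi\ge F/C-Cv^2\int_Y\lambda^2[\![\lambda\ell\le1]\!]$. By the Cauchy–Schwarz inequality, (14) and $L^4\le CK$,

$$v^2\int_Y\lambda^2[\![\lambda\ell\le1]\!]\le\frac{v^4}h+h^2\int_Y\lambda^4[\![\lambda\ell\le1]\!]\le CB.$$

This proves (13) in Case 1.

*Case 2: $v>v_0$.* By (12) and Lemma 2.2(c),

$$h^2+|x''-x'||s''-s'|\le C\exp|\ln(s''/s')|\le C\exp\min\{L,Cv\}.$$

The function $e^z/z^4$ is convex, so it is at most $CK/L^4$ on $[v_0,L]$. The displayed expression is therefore at most $CK\min\{1,(v/L)^4\}\le CK\Psi(v/L)$. Now Lemma 2.2(b) and (14) give (13). □

Let $\eta:=L^2/(C_5K)$, where $C_5$ is a sufficiently large constant. In particular, $\eta\le1/L^2\le1$. Define weights by $W_0:=1$ and

$$W_{i+1}:=\begin{cases}(1+\eta)W_i&\text{on the middle thirds of good cells of level }i,\\ W_i&\text{elsewhere.}\end{cases}$$

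Each $W_i$ is constant on cells of level $i$. Put $J:=\lfloor\frac14\log_3n\rfloor$. Let $i_j(\tau)$ be the number of $i\in\{0,\dots,J-1\}$ with $\lambda_j(\tau)\ell_i>1$.

**Lemma 4.2.** $\displaystyle\Sigma:=\sum_j\int\lambda_j^2\,W_{i_j}\le Cn.$

**Proof:** We have $W_{i_j}=1+\sum_{i<J}(W_{i+1}-W_i)[\![\lambda_j\ell_i>1]\!]$. By Lemmas 2.2(b) and 4.1,

$$\Sigma\le Cn+C\eta K\sum_j\int\sum_{i<J}W_i\,\ell_i^{-2}\,\Psi(\lambda_j\ell_i/L).$$

Fix $j$ and a time at which $\lambda_j>0$. With $z_i:=\lambda_j\ell_i/L$, the inner sum is

$$\lambda_j^2L^{-2}\sum_{i<J}W_i\min\{z_i^2,1/z_i\}.$$

The $z_i$ form a geometric sequence of ratio $1/3$. For $i\le i_j$ we have $W_i\le W_{i_j}$. For $i_j<i<J$ we have $W_i\le2^{i-i_j}W_{i_j}$ and $z_i^2\le9^{-(i-i_j)}$. So the inner sum is at most $C\lambda_j^2L^{-2}W_{i_j}$.

Thus $\Sigma\le Cn+(C/C_5)\Sigma$. Since $\Sigma$ is finite, taking $C_5\ge2C$ finishes the proof. □

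The weights grow only in good cells, so we must show that there are enough of these. Let $\mathcal U_i$ be the union of the cells of level $i$ that contain a node.

**Lemma 4.3.** $\displaystyle\int_{\mathcal U_J}W_J^{-1}\le C(1-\eta/C)^J.$

**Proof:** Orthogonality gives $(x^0)^Ts^k+(x^k)^Ts^0=n(\mu_0+\mu_k)\le2n$. Hence $\min_js_j^k\le C\max_js_j^0$ and $\min_js_j^0\le C\max_js_j^k$. It follows that $|f-f(0)|\le C_6L$ for a constant $C_6$.

On each cell of level $i$, let $f_i$ be the mean of $(f-f(0))/(C_6L)$. Then $1\le2-f_i^2\le2$. Define $Z_i:=(2-f_i^2)/W_i$ on $\mathcal U_i$, and $Z_i:=0$ elsewhere.

Take a cell $R\subseteq\mathcal U_i$ of level $i$. The mean of $2-f_{i+1}^2$ on $R$ equals $2-f_i^2$ minus the variance of $f_{i+1}$ on $R$. So the mean of $W_iZ_{i+1}$ on $R$ falls short of $2-f_i^2$ by at least:

- $\eta/6$, if $R$ is good;
- $1/3$, if $R_1$ or $R_3$ contains no node;
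- $1/(CL^2)\ge\eta/C$ in the remaining case, because of the variance.

Since $\mathcal U_{i+1}\subseteq\mathcal U_i$, we obtain $\int Z_{i+1}\le(1-\eta/C)\int Z_i$. Iterating proves the lemma. □

**Theorem 4.1.** *Fix $\beta,\gamma\in(0,1)$. There is a constant $C_2$ such that, for all $n$ and all $K\ge3$,*

$$I(n,K)\le C_2\,n^{1-(\ln K)^2/(C_2K)}.$$

**Proof:** Let $\Lambda:=\max_j\lambda_j$. By Lemma 2.1(b), every step has size at least $1/(C_7\Lambda^2)$, for a constant $C_7\ge1$. Call a step short if its size is below $1/(C_7\sqrt n)$. By Lemma 2.2(a), at most $C\sqrt n$ steps are not short.

Let $\mathcal S$ be the union of the time intervals of the short steps. Each such interval is shorter than $\ell_J$, so $\mathcal S\subseteq\mathcal U_J$. On $\mathcal S$ we have $\Lambda>n^{1/4}\ge1/\ell_J$, so $i_j=J$ for an index $j$ attaining $\Lambda$.

Using $\Lambda^2\le Cn$ and Lemmas 4.2 and 4.3, the number of short steps is at most

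$$C_7\int_{\mathcal S}\Lambda^2\le C_7\Big(\int_{\mathcal S}\Lambda^2W_J\Big)^{1/2}\Big(\int_{\mathcal S}\Lambda^2W_J^{-1}\Big)^{1/2}\le Cn(1-\eta/C)^{J/2}.$$

Substituting the values of $J$ and $\eta$ gives the result. □

## 5 Lower Bound in Terms of $\rho_\infty$ and $\Delta$

The problems of Section 3 give no control of $\Delta$, so we now use an explicit integral matrix. Repeating constraints to steer the path is the technique of [3, 8]. Tent maps arise from linear programs in the work of Nishimura and Yano [9]. The additional ingredients here are a uniform bound on $\kappa(D)$ and Lemma 2.2(d), which makes the iteration count quadratic in the number of oscillations.

Fix an integer $h\ge2$, put $\epsilon:=2^{-h-1}$, and let $r$ be a positive multiple of $h$. Set

$$M:=1000\cdot8^r/\epsilon,\qquad b_0:=M/3,\qquad b_i:=12\cdot8^{r-i}/\epsilon\quad(1\le i\le r).$$

The dual problem is

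$$\begin{array}{lll}\text{maximize}&\sum_{i=0}^rb_iy_i&\\[2pt] &y_0\le9/4&(M\text{ copies}),\\[2pt] &y_i\le1,\quad y_i\pm2y_{i-1}\le1+\epsilon&(8^{r-i}\text{ copies of each},\ 1\le i\le r).\end{array}$$

The matrix $A$ has full row rank $m=r+1$. The point $y=0$ is strictly feasible. A strictly feasible primal point is obtained by sharing $b_i$ equally among the constraints of index $i$.

**Theorem 5.1.** *Fix $\beta\in(0,1)$ and $\gamma\in[0,1)$. For this problem, $2^{m-1}\le\Delta\le2^m$. Every point of $\mathcal N(\beta)$ with $1/2\le\mu\le1$ has $\kappa(D)\le C2^h$. Every run that starts at $\mu=1$ and reaches $\mu\le1/2$ takes at least $\Delta^{2-2/h}/C$ steps.*

**Proof:** The columns of $A$ are unit vectors $e_i$ and vectors $e_i\pm2e_{i-1}$. The columns $e_i+2e_{i-1}$, with row $r$ deleted, give a determinant $2^r$.

Conversely, take a nonsingular submatrix. Whenever it uses both columns $e_i\pm2e_{i-1}$, replace them by $2e_i$ and $2e_{i-1}$. This preserves the absolute value of the determinant. The bipartite graph of nonzero entries is now a forest, so the determinant has at most one nonzero term. Hence $\Delta\le2^m$.

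Take a point of $\mathcal N(\beta)$ with $1/2\le\mu\le1$. Let $Z_i$ be the sum of the primal variables of the constraints of index $i$, and put $Z_{r+1}:=0$. The equations $Ax=b$ give $|Z_i-b_i|\le2Z_{i+1}$. By backward induction, $b_i/2\le Z_i\le2b_i$ for $i\ge1$.

The smallest slack of index $i\ge1$ is

$$\sigma_i=\min\{1,\,1+\epsilon-2|y_{i-1}|\}-y_i.$$

The neighbourhood conditions give $\beta\mu8^{r-i}\le\sigma_iZ_i\le6\mu8^{r-i}$. Hence

$$\beta\epsilon/48\le\sigma_i\le\epsilon.\tag{15}$$

For index $0$, we have $|Z_0-M/3|\le4b_1=0.006M$. Since the products $x_js_j$ sum to $n\mu$,

$$|(9/4-y_0)Z_0-M\mu|\le(n-M)\mu\le0.001M\mu.$$

These two estimates imply

$$|y_0-(9/4-3\mu)|\le1/4.\tag{16}$$

In particular $|y_0|\le1$, and (15) gives $|y_i|\le1$ for all $i$ by induction. All slacks therefore lie in $[\beta\epsilon/48,5]$, and $\kappa(D)\le C2^h$ follows.

Let $T(z):=1-2|z|$. By (15), $|y_i-T(y_{i-1})|\le\epsilon$. Since $T$ has Lipschitz constant $2$, its $h$–th iterate satisfies

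$$|y_{i+h}-T^h(y_i)|\le2^h\epsilon=1/2.\tag{17}$$

Now stop the run where it reaches $\mu=1/2$, shortening the last step if necessary, and let $N$ be the number of steps. By Lemma 2.3, its whole polygonal path lies in $\mathcal N(\beta)$. Call an arc of this path a *crossing* of $y_i$ if $y_i$ takes the values $-1/2$ and $1/2$ at its two ends. By (16), $y_0$ has a crossing.

The function $T^h$ takes the values $1$ and $-1$ alternately at the $2^{h-1}+1$ multiples of $2^{1-h}$ in $[-1/2,1/2]$. So by (17), each crossing of $y_i$ contains $2^{h-1}$ non–overlapping crossings of $y_{i+h}$. The total variation of $y_r$ is thus at least $2^{r(1-1/h)}$.

Let $j$ be a copy of the constraint $y_r\le1$. By Lemma 2.2(d) and the Cauchy–Schwarz inequality,

$$2^{r(1-1/h)}\le\sum_k\alpha_k|ds_j^k|\le2\sum_k\alpha_k\lambda_j^k\le C\sqrt N.$$

Since $\Delta\le2^{r+1}$, the theorem follows. □

Fixing a large $h$, letting $r$ grow, and using $1/\rho_\infty\le m\Delta$ from [11], we get the following.

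**Corollary 5.1.** *Let $0<\theta<2$, let $\varphi$ be any function, and let $\psi$ be any polynomial. When $m$ is allowed to grow, the number of iterations the generic algorithm needs to halve the gap while $\kappa(D)\le K$ is bounded neither by $\varphi(K)\psi(m)\Delta^\theta$ nor by $\varphi(K)\psi(m)\rho_\infty^{-\theta}$.*

## 6 Conclusion

For the generic algorithm, a bound $K$ on $\kappa(D)$ saves a factor $n^{\Theta((\ln K)^2/K)}$ in the worst case. The estimate in Theorem 4.1 is uniform in $K$. So a phase of $\Omega(n)$ iterations that does not halve the gap must contain an iterate with $\kappa(D)=\Omega(\ln n\,(\ln\ln n)^2)$. The exponent two on $\Delta$ and on $1/\rho_\infty$ in the pseudo–polynomial analysis is best possible in the sense of Corollary 5.1.

The results have some limits. They concern one halving of the gap, and the two constants in the exponents of (2) do not match. The example of Section 3 starts on the boundary of the neighbourhood, and we control $\kappa(D)$ only during the iterations that we count. The example of Section 5 allows a central start and controls $\kappa(D)$ throughout the halving, but it needs about $\log_2\Delta$ equations. We have not determined the dependence on $\Delta$ when both $m$ and $K$ are fixed.
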